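# Tracking forecasts with random step sizes: Universality and the optimal rate of weak calibration

Claude

*Autonomous unpublished manuscript*

**Abstract** The tracking forecast is a moving average of past outcomes. Mannor, Shamma, and Arslan (2007) proved that it is weakly calibrated for binary sequences and for slowly varying sources, and showed that it can fail on three letters. We show that occasionally redrawing its step size makes it weakly calibrated for every fixed sequence over every finite alphabet. The same scheme handles all the sources treated before, and a wide class of opponents that react with a delay. It still stores one probability vector. On fixed sequences, its Euclidean weak calibration error after $K$ stages is at most $(\pi/2+o(1))/\ln K$, regardless of the dimension. For outcomes in a high dimensional unit ball, we prove that no forecaster with any amount of memory improves even this constant. We also study the original deterministic forecast. On any given sequence, it is weakly calibrated in logarithmic mean for all step size exponents outside a set of Hausdorff dimension zero.

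**Keywords** Calibration · Forecasting · Individual sequences · Stochastic approximation · Learning in games

## 1 Introduction

A forecaster who announces probabilities can be checked against the record. If a football tipster assigns chances to a win, a draw, and a loss, then among the matches that received roughly the same announcement, the three results should occur in roughly the announced proportions. This property is called calibration. It can be guaranteed without any model of the outcomes (Foster & Vohra, 1998), and players who best respond to calibrated forecasts approach the set of correlated equilibria (Foster & Vohra, 1997).

The classical schemes keep statistics on a grid in the probability simplex, which is expensive. Mannor, Shamma, and Arslan (2007), henceforth MSA, studied a much cheaper rule that they attribute to Foster. This *tracking forecast* moves toward the latest outcome with step size $(k+1)^{-\rho}$. Their main theorem establishes weak calibration in two situations. Either there are only two outcomes, or the outcome distribution is a contraction of the forecast and otherwise depends on a slowly moving state. They gave a three letter counterexample, asked for an efficient scheme that is weakly calibrated for all sources, and left convergence rates open.

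The counterexample works by circling the simplex at the speed at which the forecast forgets. We show that a sequence cannot do this for many step sizes at once. The error at step size $a$ is bounded by the energy of the sequence at frequencies near $a$, and the total energy is bounded. A random step size therefore gives universality in the sense defined by MSA, that is, almost surely for every outcome sequence. In high dimension, it also gives the best possible rate.

### 1.1 Outline of the paper

Section 2 describes the model. Section 3 reviews earlier schemes and presents three main results: universality (Theorem 3.1), a convergence rate (Theorem 3.2), and a matching lower bound for all forecasters (Theorem 3.3). It ends with a study of the original step sizes. Section 4 gives two consequences for repeated games, and Section 5 concludes. The appendices contain the differential equation and concentration arguments.

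**Notation:**

– $|x|$ and $\langle x,y\rangle$ are the Euclidean norm and inner product.

– $\Delta$ is the probability simplex in $\mathbb R^n$.

– $\mathtt{rand}[p]$ is a random vertex of $\Delta$ with mean $p$.

– An *interval* $I$ is a set of consecutive stages, and $|I|$ is its size.

## 2 Calibrated forecasts

### 2.1 The prediction problem

Let $\mathcal Y$ be a compact convex subset of the unit ball of $\mathbb R^n$. At stage $k=0,1,\ldots$, the forecaster chooses $f(k)\in\mathcal Y$ and then observes $x(k)\in\mathcal Y$. For an alphabet of $n$ letters, $\mathcal Y=\Delta$ and the outcomes are vertices.

Let $\mathcal F_k$ be the history just before $x(k)$ is generated. It includes $f(k)$, the forecaster's random draws so far, and any internal state of the source. Write
$$p(k)=\mathbb E[x(k)\mid\mathcal F_k].$$

### 2.2 Weak calibration

Let $\mathcal W$ be the set of 1-Lipschitz maps $w:\mathcal Y\to\mathbb R^n$ with $|w|\le1$. The error on an interval $I$ is
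$$\mathcal E(I)=\sup_{w\in\mathcal W}\frac1{|I|}\sum_{k\in I}\langle w(f(k)),\,x(k)-f(k)\rangle\in[0,2],$$
and $\mathcal E(K)$ denotes the error on $[0,K)$. If $I$ is partitioned into intervals, then $\mathcal E(I)$ is at most the length-weighted average of their errors.

**Definition 2.1.** A scheme is **weakly calibrated** over a class of sequences if $\mathcal E(K)\to0$ almost surely for each member of the class.

Multiplying a scalar Lipschitz function by a coordinate vector and rescaling shows that this implies the criterion of Kakade and Foster (2004), which MSA use.

## 3 Universal calibration with one vector of memory

### 3.1 Earlier schemes

The grid based schemes of Foster and Vohra (1998) and Kakade and Foster (2004) store $(1/\varepsilon)^{\Theta(n)}$ numbers to reach accuracy $\varepsilon$. Peng (2025) and Fishelson, Golowich, Mohri, and Schneider (2025) replace the grid by a mixture of averages over several time scales. Fishelson and Mohri (2026) use harmonic weights and the Hilbert transform to obtain Euclidean calibration error $O(1/\ln K)$ in every dimension. Tang (2026) shows that the optimal calibration error on a high dimensional unit ball is $(\pi+o(1))/\ln K$.

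These recent schemes mix a number of stored forecasts that grows with the required accuracy. They control ordinary calibration, which is stronger than weak calibration, and they allow the opponent to react immediately. Our scheme keeps one vector at all accuracies, and we determine the optimal constant for weak calibration.

The idea that a bounded sequence is predictable at a random time scale is due to Drucker (2013); see also Qiao and Valiant (2019).

### 3.2 Classes of outcome sequences

The *bounded rate* and *relatively bounded rate* sequences of MSA have $p(k)=h(X(k),f(k))$. Here $h$ is a Lipschitz map into $\Delta$, continuously differentiable in $f$, with $\|\nabla_fh\|\le\gamma<1$. The state $X$ follows a stochastic approximation recursion whose increments are $O(k^{-\eta})$, for some $1/2<\eta\le1$. Their theorem covers these sequences when $1/2<\rho<\eta$, and binary sequences when $0<\rho<1$.

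We weaken both the contraction and the slowness requirement. For $L,\kappa>0$, let $\mathcal H(L,\kappa)$ be the set of continuously differentiable maps $h:\mathcal Y\to\mathcal Y$ such that $\|\nabla h\|\le L$ and
$$\langle u,\nabla h(y)u\rangle+\langle v,\nabla h(y)v\rangle\le2-\kappa\tag{1}$$
for all $y\in\mathcal Y$ and all orthonormal $u,v$. Derivatives and directions are taken within the affine hull of $\mathcal Y$. The set $\mathcal H(L,\kappa)$ is convex.

Condition (1) says that the flow of $\dot y=h(y)-y$ shrinks areas. A $\gamma$-contraction satisfies it with $\kappa=2-2\gamma$. It also permits an expanding direction, several fixed points, and an arbitrarily large skew-symmetric part of $\nabla h$.

**Individual sequences:** Arbitrary sequences in $\mathcal Y$, fixed in advance.

**$\rho$-slow sequences:** $p(k)=h_k(f(k))$, where $h_k\in\mathcal H(L,\kappa)$ is $\mathcal F_k$-measurable and $\sup_y|h_{k+1}(y)-h_k(y)|=o(k^{-\rho})$ almost surely.

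**$\rho$-delayed sequences:** $p(k)-h_k(f(k))\to0$ almost surely, where $h_k\in\mathcal H(L,\kappa)$ is $\mathcal F_{k-\lceil k^\rho\rceil}$-measurable.

The forecaster does not know $L$, $\kappa$, or the maps. In a delayed sequence, consecutive maps may be completely unrelated.

The two rate classes of MSA are $\rho$-slow for every $\rho<\eta$. For $\rho<1$, a $\rho$-slow sequence is $\rho$-delayed, as one sees by using $h_{k-\lceil k^\rho\rceil}$ in place of $h_k$. Every individual sequence is $\rho$-delayed, with the constant maps $h_k\equiv x(k)$.

### 3.3 Resampled tracking forecasts

Starting from any $f(0)\in\mathcal Y$, let
$$f(k+1)=f(k)+a(k)\,(x(k)-f(k)).\tag{2}$$
The *original* tracking forecast has $a(k)=(k+1)^{-\rho}$.

The *resampled* tracking forecast with parameter $0<\rho\le1$ divides time into epochs $m=9,10,\ldots$. Epoch $m$ consists of $\lceil2^{m/\rho-m+\sqrt m}\rceil$ blocks of $2^m$ stages each. At the start of each block, the forecaster draws
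$$a=2^{-U},\qquad U\text{ uniform on }[\sqrt m,\;m-\sqrt m],\tag{3}$$
independently of the history, and uses $a(k)=a$ throughout the block. It stores $f(k)$, the step size, and its position in the schedule. Each stage takes $O(n)$ arithmetic operations.

For $m\ge10$, the stages of epoch $m$ satisfy
$$k=\Theta(2^{m/\rho+\sqrt m}),\qquad\text{so that}\qquad m\ln2=\rho\ln k+O(\sqrt{\ln k}),\tag{4}$$
with constants depending only on $\rho$. In particular, $2^m\le k^\rho$ for large $m$. Hence, in a late block, all the maps $h_k$ of a $\rho$-delayed sequence are determined before the step size is drawn.

**Theorem 3.1.** *In every dimension:*

1. *For $0<\rho<1$, the original tracking forecast is weakly calibrated over $\rho$-slow sequences.*
2. *For $0<\rho\le1$, the resampled tracking forecast is weakly calibrated over $\rho$-delayed sequences, and over binary sequences however they are generated.*

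*In particular, the resampled forecast with $\rho=1/2$ is weakly calibrated over all individual sequences and over all three classes of MSA.*

When there is no instantaneous feedback, we obtain a rate.

**Theorem 3.2.** *Suppose that each $p(k)$ is $\mathcal F_{k-\lceil k^\rho\rceil}$-measurable and lies in a fixed ball of radius $r\le1$. Then the resampled tracking forecast satisfies*
$$\mathcal E(K)\le\Big(1+\frac{C}{\sqrt{\ln K}}\Big)\frac{\pi r^2}{2\rho\ln K}+Ce^{-c\sqrt{\ln K}}\tag{5}$$
*in expectation for all $K\ge2$, and almost surely for all large $K$. The constants $C,c>0$ depend only on $\rho$.*

Every individual sequence meets these hypotheses with $r=\rho=1$. The next theorem shows that the constant $\pi/2$ is optimal.

**Theorem 3.3.** *Let $n\ge(\ln K)^{10}$, and consider either of the following settings:*

– *$\mathcal Y$ is the unit ball, $0<r\le1$, and $x(k)=p(k)$;*

– *$\mathcal Y=\Delta$, $0<r\le1/n$, and $x(k)=\mathtt{rand}[p(k)]$, drawn independently.*

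*For every randomized forecaster, there is a fixed sequence $p(0),\ldots,p(K-1)$ in $\mathcal Y$, within distance $r$ of its center, such that*
$$\mathbb E\,\mathcal E(K)\ge(1-o(1))\frac{\pi r^2}{2\ln K}.$$
*The term $o(1)$ depends only on $K$.*

Thus, for $n\ge(\ln K)^{10}$, the minimax error over individual sequences in the unit ball is $(\pi/2+o(1))/\ln K$, and recursion (2) attains it. On the simplex, the two bounds match for sources of radius $r=1/n$ whenever $(\ln K)^{10}\le n\le e^{o(\sqrt{\ln K})}$.

### 3.4 Proofs for Theorem 3.1

We use the following estimate, proved in Appendix A.

**Proposition 3.1.** *Fix $L$ and $\kappa$. There are constants $C_T$ and $\theta(T)$, for $T\ge1$, with $\theta(T)\to0$ as $T\to\infty$, such that the following holds. Let $J$ be an interval on which $(1-\delta)a\le a(k)\le a\le1$, where $T\le a|J|\le2T$. For $h\in\mathcal H(L,\kappa)$, put*
$$D=\max_{J'}\frac1{|J|}\Big|\sum_{k\in J'}\big(x(k)-h(f(k))\big)\Big|,$$
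*where $J'$ ranges over initial segments of $J$. Then*
$$\mathcal E(J)\le\theta(T)+C_T(D+a+\delta).$$

Sampling noise contributes little to $D$. Indeed, almost surely,
$$\lim_{k\to\infty}\ \sup_{W\ge\ln^2k}\ \max_{l\le W}\ \frac1W\Big|\sum_{j=k}^{k+l-1}(x(j)-p(j))\Big|=0.\tag{6}$$
By Azuma's inequality, a given term exceeds $\varepsilon$ with probability at most $2ne^{-\varepsilon^2W/(8n)}$. These bounds are summable over $k$, $W$, and $l$, so (6) follows from the Borel–Cantelli lemma.

#### 3.4.1 Slow sequences

Fix $T$. Partition time into windows, where a window starting at $k_0$ has length $\lceil T(k_0+1)^\rho\rceil=o(k_0)$. Apply Proposition 3.1 with $a=a(k_0)$ and $h=h_{k_0}$. As $k_0\to\infty$, both $a$ and $\delta$ tend to zero. So does $D$, by slowness and (6). Hence $\limsup\mathcal E(K)\le\theta(T)$ almost surely. Now let $T\to\infty$.

#### 3.4.2 Delayed sequences

**Step 1: Dividing a block.** Fix $T\ge1$, an integer $q\ge1$, and a finite $\varepsilon$-net $Z\subset\mathcal Y$. Consider a block $I$ of epoch $m$, with $m$ large. Let $\ell$ be the integer with $T\le a2^\ell<2T$. By (3), $q\le\ell\le m$, and $\ell$ takes any given value with probability at most $1/(m-2\sqrt m)$.

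Divide $I$ into windows of length $2^\ell$, and each window into pieces of length $2^{\ell-q}$. Let $h_k^{[j]}$ be the average of the maps over the dyadic subinterval of $I$ that has length $2^j$ and contains $k$. On a window $J$, the map $h=h_k^{[\ell]}$ does not depend on $k$. It belongs to $\mathcal H(L,\kappa)$ by convexity.

**Step 2: Bounding $D$.** By (6) and the definition of a delayed sequence, replacing $x(k)$ by $h_k(f(k))$ changes $D$ by $o(1)$. Within a piece, the forecast stays within $\varepsilon+4T2^{-q}$ of a single point $z\in Z$. Replacing $f(k)$ by $z$ therefore changes $h_k(f(k))-h(f(k))$ by at most $2L(\varepsilon+4T2^{-q})$.

An incomplete piece contributes at most $2^{1-q}$ to $D$. Over a complete piece, $h_k(z)$ and $h_k^{[\ell-q]}(z)$ have the same sum. The average of $D$ over the windows of $I$ is thus at most
$$o(1)+2L\varepsilon+(8LT+2)2^{-q}+Y_I,$$
where
$$Y_I=\sum_{z\in Z}\frac1{|I|}\sum_{k\in I}\big|h_k^{[\ell-q]}(z)-h_k^{[\ell]}(z)\big|.$$

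**Step 3: Averaging over the step size.** For fixed $z$, the sequences $k\mapsto h_k^{[j-1]}(z)-h_k^{[j]}(z)$, $1\le j\le m$, are orthogonal on $I$, and their mean squares sum to at most one. Consequently,
$$\sum_{j=q}^m\frac1{|I|}\sum_{k\in I}\big|h_k^{[j-q]}(z)-h_k^{[j]}(z)\big|^2\le q.$$
The maps are determined before $\ell$ is drawn. By Cauchy–Schwarz, the conditional expectation of $Y_I$ is at most $|Z|\sqrt{q/(m-2\sqrt m)}$, which tends to zero. Since $Y_I\le2|Z|$, Lemma B.1 shows that the time average of the $Y_I$ tends to zero almost surely. Proposition 3.1 now gives
$$\limsup_{K\to\infty}\mathcal E(K)\le\theta(T)+C_T\big(2L\varepsilon+(8LT+2)2^{-q}\big).$$
Let $q\to\infty$, $\varepsilon\to0$, and finally $T\to\infty$, along countable sets.

#### 3.4.3 Binary sequences

Here the argument of MSA applies to each block. Since $\Delta$ is a segment, the component of $w$ along it has a primitive $V$, and
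$$a\langle w(f(k)),x(k)-f(k)\rangle\le V(f(k+1))-V(f(k))+2a^2.$$
Summing gives $\mathcal E(I)\le2/(a|I|)+2a\le4\cdot2^{-\sqrt m}$ for every block of epoch $m$. □

### 3.5 Proof of Theorem 3.2

For a vector sequence $y$ on an interval of length $N$, define
$$\hat y(j)=\frac1N\sum_ky(k)e^{-2\pi ijk/N},\qquad s_j=2\sin\frac{\pi j}N,\qquad S_y(a)=\sum_{j=1}^{N-1}\frac{as_j}{a^2+s_j^2}\,|\hat y(j)|^2.$$
The sum $\sum_{j\ge1}|\hat y(j)|^2$ is the empirical variance of $y$. If $y$ stays in a ball of radius $r$, it follows that
$$\int_0^\infty S_y(a)\frac{da}a=\frac\pi2\sum_{j=1}^{N-1}|\hat y(j)|^2\le\frac{\pi r^2}2.\tag{7}$$

The next lemma bounds all test functions at once. It uses a discrete form of the classical bound on enclosed area by the Douglas, or $H^{1/2}$, energy of a curve.

**Lemma 3.1.** *Suppose that $(1-\delta)a\le a(k)\le a<1$ on an interval $I$ of length $N$. Then, for any outcomes,*
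$$\mathcal E(I)\le\frac{S_x(a)}{1-a}+\frac6{aN}+6\delta.$$

**Proof:** Number the stages of $I$ from zero and extend the outcomes periodically. The sequence
$$g(k)=\sum_{l\ge1}a(1-a)^{l-1}x(k-l)$$
lies in $\mathcal Y$ and is the periodic solution of (2) with constant step $a$. On $I$,
$$f(k+1)-g(k+1)=(1-a)(f(k)-g(k))+(a(k)-a)(x(k)-f(k)),$$
so $|f(k)-g(k)|\le2(1-a)^k+2\delta$. The function $f\mapsto\langle w(f),x-f\rangle$ is 3-Lipschitz. Replacing $f$ by $g$ therefore changes the error by at most $6/(aN)+6\delta$.

For periodic $y$, let $\|y\|_*^2=\sum_js_j|\hat y(j)|^2$. The Fourier series of $|\sin t|$ gives
$$2\Big|\sin\frac t2\Big|=\frac4\pi\sum_{l\ge1}\frac{|e^{ilt}-1|^2}{4l^2-1}.$$
By Parseval's identity,
$$\|y\|_*^2=\frac4\pi\sum_{l\ge1}\frac1{4l^2-1}\cdot\frac1N\sum_{k=0}^{N-1}|y(k+l)-y(k)|^2.$$
All the coefficients are positive, so $\|w\circ g\|_*\le\|g\|_*$ for $w\in\mathcal W$. Since $x(k)-g(k)=(g(k+1)-g(k))/a$, Parseval's identity and Cauchy–Schwarz yield
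$$\frac1N\sum_{k=0}^{N-1}\langle w(g(k)),x(k)-g(k)\rangle\le\frac{\|w\circ g\|_*\|g\|_*}a\le\frac{\|g\|_*^2}a.$$
Finally, the recursion for $g$ gives
$$|\hat g(j)|^2=\frac{a^2\,|\hat x(j)|^2}{a^2+(1-a)s_j^2}.$$
Hence $\|g\|_*^2/a\le S_x(a)/(1-a)$. □

To prove the theorem, consider a block $I$ of a late epoch $m$, with $N=2^m$. The means $p(k)$, $k\in I$, are determined before $a$ is drawn.

Condition first on the history including this draw. The differences $x(k)-p(k)$ are martingale differences with second moment at most one. Therefore $\mathbb E|\hat x(j)|^2\le|\hat p(j)|^2+1/N$. Using $s_j\ge4\min(j,N-j)/N$, we obtain
$$\mathbb E\,S_x(a)\le S_p(a)+\frac aN\sum_{j=1}^{N-1}\frac1{s_j}\le S_p(a)+am.$$

Now average over $a$, whose density on its range is $1/(a(m-2\sqrt m)\ln2)$. Both $a$ and $1/(aN)$ are at most $2^{-\sqrt m}$. By Lemma 3.1 and (7), the expectation of $\mathcal E(I)$, given the history before the draw, is at most
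$$\varepsilon_m=\frac{\pi r^2}{2(1-2^{-\sqrt m})(m-2\sqrt m)\ln2}+(2m+6)2^{-\sqrt m}.$$
Apply Lemma B.1 with $Y_I=\mathcal E(I)$. An unfinished last block adds $O(2^{-\sqrt m})$. Substituting (4) gives (5), after enlarging $C$ to cover small $K$. □

### 3.6 Proof of Theorem 3.3

We use test vectors that are orthogonal to the past, and reduce the dimension by a Gaussian matrix. Both devices appear in Tang (2026), who credits Zou for the use of a fresh test at each stage. In ordinary calibration, different forecasts may be tested in unrelated directions. Here all the tests must come from one 1-Lipschitz map, which is constructed in Steps 3 and 4. Throughout, $K$ is large and implied constants are absolute.

**Step 1: A rotating configuration.** We use a classical factorization of the sign matrix (cf. Mathias, 1993). For $l\ge1$,
$$\cot(t/2)\sin(lt)=1+2\sum_{j=1}^{l-1}\cos(jt)+\cos(lt).$$
Average this over the points $t_j=(2j+1)\pi/K$, $0\le j<K$, and pair $t_j$ with $2\pi-t_j$. For $|l|<K$, the result is
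$$\operatorname{sgn}(l)=\sum_{j:\,t_j<\pi}\gamma_j\sin(lt_j),\qquad\gamma_j=\frac2K\cot\frac{t_j}2>0.\tag{8}$$
Since $\cot t\le1/t$ on $(0,\pi/2)$, we have $\sum_j\gamma_j\le\frac2\pi(\ln K+2)$.

Put $\lambda=\pi/(2\ln K+8)$. In the real Euclidean space $H=\mathbb C^{\lfloor K/2\rfloor}\times\mathbb R$, define the skew-symmetric contraction $A(z,s)=(iz,0)$ and the vectors
$$z_k=\big(\sqrt{\lambda\gamma_j}\,e^{ikt_j}\big)_j,\qquad v_k=(z_k,\sqrt\lambda),\qquad b=(0,\sqrt\lambda),\qquad g_k=Av_k+b,$$
for $0\le k<K$. Then $|v_k|=|g_k|\le1$. By (8), $\langle g_k,v_l\rangle=\lambda(1-\operatorname{sgn}(k-l))$, and so
$$\langle g_k,v_k\rangle=\lambda,\qquad\langle g_k,v_l\rangle=0\quad\text{for }l<k.\tag{9}$$

**Step 2: The outcomes.** Let $y_0$ be the center of $\mathcal Y$, and let $y_0+V$ be its affine hull, of dimension $d\ge n-1$. In both settings, $\mathcal Y$ lies within distance one of $y_0$ and contains the ball of radius $r$ about $y_0$ in $y_0+V$.

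Let $M:H\to V$ be a real matrix with independent $N(0,1/d)$ entries in orthonormal bases. Let $\Pi$ be the projection onto the unit ball of $V$. Set
$$p(k)=y_0+r\,\Pi(Mv_k),\qquad u_k=(f(k)-y_0)/r.$$
It suffices to prove the bound on average over $M$.

The test $w(f)=y_0-f$ shows that
$$\mathbb E\,\mathcal E(K)\ge\frac{r^2}{2K}\sum_k\big(\mathbb E|u_k|^2-1\big).$$
We may therefore assume that
$$\frac1K\sum_k\mathbb E|u_k|^2\le3.\tag{10}$$
By (9), $Mg_k$ is independent of $Mv_0,\ldots,Mv_{k-1}$, and hence of $u_k$. Thus
$$\frac1K\sum_k\mathbb E|\langle Mg_k,u_k\rangle|\le\sqrt{3/d}.\tag{11}$$

**Step 3: Lifting a forecast to $H$.** Consider the compact symmetric convex set
$$\mathcal C=\Big\{\Big(\sum_k\alpha_kz_k,\;s\Big):\ \alpha_k\in\mathbb C,\ \sum_k|\alpha_k|\le1,\ |s|\le1\Big\}.$$
It contains $v_k$, $g_k$, and $b$. It is mapped into itself by $A$ and by every rotation $e^{tA}$. Each of its points is a real combination of the $2K+1$ vectors $(z_k,0)$, $(iz_k,0)$, and $(0,1)$, with coefficients of total absolute value at most three.

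Let $B=(\ln K)^{9/8}$. Apply the Johnson–Lindenstrauss lemma (Appendix B) to these $2K+1$ vectors. On an event $\Omega$ of probability at least $1-1/K$,
$$|\langle M\phi,M\psi\rangle-\langle\phi,\psi\rangle|\le\xi\qquad\text{for all }\phi,\psi\in B\mathcal C,\tag{12}$$
where $\xi=O(B^2\sqrt{\ln K/d})=O(B^{-2})$. Fix $M\in\Omega$.

For $u\in V$, choose $\phi=\phi(u)\in B\mathcal C$ to minimize $|u-M\phi|$, with $\phi(0)=0$. Then $M\phi(u)$ is the projection of $u$ onto a convex set, and so is 1-Lipschitz in $u$. The function $t\mapsto|u-Me^{tA}\phi|^2$ is minimized at $t=0$, which gives
$$\langle u-M\phi,\,MA\phi\rangle=0.\tag{13}$$
For $\psi\in\mathcal C$, the projection inequality applied to $\pm B\psi$ gives
$$|\langle u-M\phi,\,M\psi\rangle|\le\frac{\langle u-M\phi,\,M\phi\rangle}B\le\frac{|u|^2}{4B}.\tag{14}$$

Define $\tilde\omega(u)=M(A\phi(u)+b)$. For every $k$,
$$\begin{aligned}
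\langle\tilde\omega(u),Mv_k-u\rangle
&=\langle M(A\phi+b),\,M(v_k-\phi)\rangle-\langle Mb,\,u-M\phi\rangle\\
&=\langle Mg_k,\,M(v_k-\phi)\rangle-\langle Mb,\,u-M\phi\rangle+O(\xi)\\
&=\lambda-\langle Mg_k,u\rangle+\langle MAv_k,\,u-M\phi\rangle+O(\xi).
\end{aligned}\tag{15}$$
The first line uses (13). The second uses (12) and $\langle A(\phi-v_k),v_k-\phi\rangle=0$. The third uses (9) and (12).

**Step 4: A Lipschitz test.** Applying (12) before and after multiplication by $A$ gives
$$|\tilde\omega(u)-\tilde\omega(u')|^2\le|u-u'|^2+8\xi.$$
Let $\{e_u:u\in V\}$ be an orthonormal family in an auxiliary Hilbert space. The map $(u,2\sqrt\xi\,e_u)\mapsto\tilde\omega(u)$ is 1-Lipschitz. Extend it by Kirszbraun's theorem and restrict it to $V\times\{0\}$. This produces a 1-Lipschitz map $\omega:V\to V$ with $|\omega-\tilde\omega|\le2\sqrt\xi$. In particular,
$$|\omega(0)|\le\nu:=\sqrt{\lambda+\xi}+2\sqrt\xi=o(1).$$
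By (12), $|\Pi(Mv_k)-Mv_k|\le\xi$. Together with (14) and (15), this gives, for all $u$ and $k$,
$$\langle\omega(u),\,\Pi(Mv_k)-u\rangle\ge\lambda-|\langle Mg_k,u\rangle|-O\Big(\frac{1+|u|^2}B\Big).\tag{16}$$

The map
$$w(f)=\frac r{1+\nu}\,\omega\Big(\frac{f-y_0}r\Big)$$
belongs to $\mathcal W$ and depends only on $M$. Conditionally on $M$, we may therefore replace $x(k)$ by $p(k)$ in its expected error. Use (16) on $\Omega$ and $\mathcal E(K)\ge0$ elsewhere. By (10) and (11),
$$\mathbb E\,\mathcal E(K)\ge\frac{r^2}{1+\nu}\Big(\lambda\Big(1-\frac1K\Big)-\sqrt{3/d}-O(1/B)\Big)=(1-o(1))\frac{\pi r^2}{2\ln K}.$$
□

### 3.7 The original step sizes on arbitrary sequences

Let $\mathcal E_\rho(K)$ be the error of the original tracking forecast with exponent $\rho$. A sequence can defeat only a few exponents at a time. Nevertheless, choosing the exponent at random once does not give universality.

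**Theorem 3.4.**

1. *For every individual sequence and all distinct $\rho_1,\ldots,\rho_q\in(0,1)$,*
$$\limsup_{K\to\infty}\sum_{j=1}^q\mathcal E_{\rho_j}(K)\le\frac12.$$
2. *For every individual sequence, all $\rho\in(0,1)$ outside a set of Hausdorff dimension zero satisfy*
$$\lim_{R\to\infty}\frac1{\ln R}\sum_{K\le R}\frac{\mathcal E_\rho(K)}K=0.$$
3. *There is a three letter sequence with $\limsup_K\mathcal E_\rho(K)>0$ for every $\rho\in(0,1)$.*

**Proof:** For large $K$, divide $[K/\ln K,K)$ into intervals $I$ of length $N=\lfloor K/\ln^2K\rfloor$, discarding the remainder. Let $k_I$ be the first stage of $I$. For real $\rho$, put
$$G_K(\rho)=\frac NK\sum_IS_{x|_I}\big((k_I+1)^{-\rho}\big).$$
Lemma 3.1 with $\delta=1/\ln K$ gives $\mathcal E_\rho(K)\le G_K(\rho)+o(1)$ for each $\rho\in(0,1)$.

*Part 1.* The ratios between the step sizes $a_j=(k_I+1)^{-\rho_j}$ tend to zero or infinity. Also, $as/(a^2+s^2)\le\min(1/2,\,a/s,\,s/a)$. Hence $\sum_ja_js/(a_j^2+s^2)\le1/2+o(1)$, uniformly in $s>0$ and $I$. The claim follows because the empirical variance is at most one.

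*Part 2.* By (7), $\int G_K(\rho)\,d\rho=O(1/\ln K)$. The logarithm of $as/(a^2+s^2)$ is 1-Lipschitz in $\ln a$, so $G_K(\rho')\ge K^{-|\rho-\rho'|}G_K(\rho)$. For large $j$, define
$$H_j(\rho)=2^{-j}\sum_{2^j\le\ln K<2^{j+1}}\frac{G_K(\rho)}K.$$
Then $\int H_j=O(2^{-j})$. If $H_j(\rho)>1/j$, then $H_j>e^{-2}/j$ at all points within $2^{-j}$ of $\rho$. A maximal $2^{1-j}$-separated subset of $\{H_j>1/j\}$ therefore has $O(j)$ points. So this set is covered by $O(j)$ intervals of length $2^{2-j}$.

Since $\sum_jj2^{-js}<\infty$ for every $s>0$, the exponents lying in infinitely many of these sets form a set of Hausdorff dimension zero. For any other exponent, $H_j(\rho)\to0$. Then $\sum_{2^j\le\ln R}2^jH_j(\rho)=o(\ln R)$, as required.

*Part 3.* Let $\beta_j$ be the fractional part of $\ln j$. During $[2^j,2^{j+1})$, play the three letters cyclically, in runs of length $b_j=\lceil2^{j\beta_j}\rceil$. Fix $\rho$. Infinitely many $j$ satisfy $|\beta_j-\rho|\le1/j$, and we let $j\to\infty$ through these values. Then $b_j=o(2^j)$, and eventually $1/4\le a(k)b_j\le3$ throughout the interval.

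Identify $\Delta$, up to scale, with the triangle with vertices $1,\zeta,\zeta^2$, where $\zeta=e^{2\pi i/3}$. In run $l$, the outcome is $\zeta^l$. Write the forecast at the start of that run as $\zeta^ly_l$, and let $\mu_l$ be the product of $1-a(k)$ over the run. For complete runs,
$$y_{l+1}=\zeta^{-1}(\mu_ly_l+1-\mu_l),\qquad e^{-4}\le\mu_l\le e^{-1/4},\qquad\mu_{l+1}-\mu_l=o(1).$$
This recursion is a uniform contraction with a slowly moving fixed point. Hence $y_l=(1-\mu_l)/(\zeta-\mu_l)+o(1)$, except in a vanishing fraction of the runs. For these runs, $\operatorname{Im}y_l$ is at most a negative absolute constant.

Take the test $w(f)=if$. During such a run,
$$\langle if,x-f\rangle=-\operatorname{Im}(\zeta^{-l}f)\ge-\mu_l\operatorname{Im}y_l.$$
The test thus accumulates a constant multiple of $2^j$ on $[2^j,2^{j+1})$. This rules out $\mathcal E_\rho(K)\to0$. □

## 4 Forecasting an opponent in repeated games

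Let $x(k)$ be the action of the opponent. The player chooses a vertex $\alpha(k)$ of her own simplex and receives $\langle\alpha(k),Qx(k)\rangle$. The two randomize independently given the history. Let $\beta$ be a Lipschitz response whose payoff against every forecast is within $\tau$ of optimal, such as a logit response.

**Corollary 4.1.** *Suppose that $\alpha(k)=\mathtt{rand}[\beta(f(k))]$, where $f$ is the resampled tracking forecast, and that the opponent's actions are $\rho$-delayed. Then, almost surely, the player's limiting average swap regret is at most $\tau$.*

**Proof:** Let $P$ be the matrix of a map from the player's actions to themselves. By the martingale strong law, the average of $\langle(P-I)\alpha(k),Qx(k)\rangle$ changes by $o(1)$ when $\alpha(k)$ is replaced by $\beta(f(k))$. Theorem 3.1, applied to a multiple of the test $Q^{\mathrm T}(P-I)\beta(f)$, then lets us replace $x(k)$ by $f(k)$. Every remaining term is at most $\tau$. □

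For $\rho<1$, this covers an opponent who uses smooth fictitious play with a payoff matrix that changes at every stage, according to any bounded sequence fixed in advance.

Against an opponent with no delay, a fixed number of vectors gives a fixed accuracy.

**Corollary 4.2.** *Run $q$ original tracking forecasts with distinct exponents. At each stage, use one of them chosen uniformly at random, and hide this choice until the opponent has moved. Against every opponent, $\limsup\mathcal E(K)\le1/(2q)$ almost surely.*

**Proof:** For each $w$, the martingale strong law replaces the realized error by the mean of the $q$ individual errors. This holds uniformly in $w$, since $\mathcal W$ is compact in the supremum norm. Apply part 1 of Theorem 3.4 to the realized sequence. □

## 5 Concluding remarks

The tracking recursion becomes universal when only its step sizes are changed. On individual sequences in a high dimensional ball, additional memory does not improve the leading term of its worst case error.

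Both conclusions have limits. For fixed $n$, grid based schemes converge at polynomial rates, so a condition on the dimension in Theorem 3.3 is necessary. On the simplex, our bounds match for sources of small radius, and we have not determined the minimax rate for unrestricted sequences of letters. Against opponents with no delay, Corollary 4.2 uses $O(n/\varepsilon)$ numbers for accuracy $\varepsilon$ rather than $O(n)$. Finally, it would be useful to have a rate in the presence of the feedback allowed by (1).

## Appendix

### A. Area contraction and the ODE method

That area contraction excludes periodic orbits is the generalized Bendixson criterion (Muldowney, 1990; Wu, Kanevskiy, & Margaliot, 2022). We use the same geometric idea on trajectories that need not be closed.

**Lemma A.1.** *Let $h\in\mathcal H(L,\kappa)$, let $\dot y=h(y)-y$ with $y(0)\in\mathcal Y$, and let $w\in\mathcal W$. For all $T,\tau>0$,*
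$$\int_0^T\langle w(y),\dot y\rangle\,dt\le4\tau+2e^{L\tau}+4Te^{-\kappa\tau}.$$

**Proof:** The flow $\varphi_t$ preserves $\mathcal Y$ for $t\ge0$, since $\mathcal Y$ is convex and $h$ maps it into itself. After extending $w$ by projection onto $\mathcal Y$ and mollifying, we may assume that $w$ is smooth.

Tangent vectors evolve by $\dot u=(\nabla h-I)u$, so their lengths grow at exponential rate at most $L$. The logarithmic derivative of the area spanned by two such vectors is the trace of $\nabla h-I$ on their plane. By (1), this is at most $-\kappa$.

The cone $(s,t)\mapsto(1-s)y(0)+sy(t)$, on $[0,1]\times[0,T]$, has area at most $2T$, counted with multiplicity. Its image under $\varphi_\tau$ has area at most $2Te^{-\kappa\tau}$. The boundary of the image consists of the trajectory $y$ on $[\tau,T+\tau]$ and a curve of length at most $2e^{L\tau}$. The exterior derivative of $\langle w,dy\rangle$ is at most two in absolute value on orthonormal pairs. Stokes' theorem gives
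$$\int_\tau^{T+\tau}\langle w(y),\dot y\rangle\,dt\le2e^{L\tau}+4Te^{-\kappa\tau}.$$
The integrand is bounded by two, so shifting the range of integration costs at most $4\tau$. □

**Proof of Proposition 3.1:** Define
$$\theta(T)=\inf_{\tau>0}\Big(\frac{4\tau+2e^{L\tau}}T+4e^{-\kappa\tau}\Big),$$
which decreases to zero. Implied constants below depend only on $T$ and $L$.

Let $k_0$ be the first stage of $J$, and put $T'=a|J|$. Let $F$ be the piecewise linear path on $[0,T']$ with $F(al)=f(k_0+l)$. Its speed is at most two. By (2) and the definition of $D$,
$$\Big|F(t)-F(0)-\int_0^t(h(F)-F)\,ds\Big|=O(D+a+\delta).$$
Let $y$ solve $\dot y=h(y)-y$ with $y(0)=F(0)$. Gronwall's inequality gives $\sup|F-y|=O(D+a+\delta)$.

The sum $a\sum_{k\in J}\langle w(f(k)),x(k)-f(k)\rangle$ is within $O(a+\delta)$ of $\int_0^{T'}\langle w(F),\dot F\rangle\,dt$. Moreover,
$$\int\langle w(F),\dot F\rangle-\int\langle w(y),\dot y\rangle=\int\langle w(F)-w(y),\dot F\rangle+\int\langle w(y),\dot F-\dot y\rangle.$$
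Integrate the last term by parts, using that $w\circ y$ is 2-Lipschitz. The right side is then at most $(4T'+1)\sup|F-y|$. Apply Lemma A.1 on $[0,T']$ and divide by $T'$. □

### B. Concentration and extension

We use three standard results.

*Azuma's inequality.* A sum of real martingale differences bounded by constants $c_j$ exceeds $t>0$ with probability at most $\exp(-t^2/(2\sum c_j^2))$.

*The Johnson–Lindenstrauss lemma.* Let $M$ have $d\ge\ln K$ rows and independent $N(0,1/d)$ entries, and fix $2K+1$ vectors of norm at most one. With probability at least $1-1/K$, the map $M$ changes all their inner products, including squared norms, by $O(\sqrt{\ln K/d})$.

*Kirszbraun's theorem.* A 1-Lipschitz map from a subset of a Hilbert space into a Euclidean space has a 1-Lipschitz extension to the whole Hilbert space.

**Lemma B.1.** *For each block $I$, let $Y_I\in[0,C_0]$ be determined by the end of $I$. Suppose that, for blocks of all sufficiently late epochs $m$, its expectation given the history before the draw is at most a constant $\varepsilon_m$. Then, for large $K$ in epoch $m$,*
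$$\frac1K\sum_{I\subset[0,K)}|I|\,Y_I\le\max_{m-\sqrt m\le j\le m}\varepsilon_j+O(2^{-\sqrt m/4})$$
*in expectation, and almost surely for all but finitely many $K$. The implied constant depends only on $\rho$ and $C_0$.*

**Proof:** By (4), the epochs before $m-\sqrt m$ occupy a fraction $O(2^{-\sqrt m})$ of the stages. The remaining weights $|I|/K$ sum to at most one. This proves the bound in expectation.

Each weight is $O(2^{-\sqrt m})$, and hence so is the sum of their squares. By Azuma's inequality, the weighted sum exceeds the corresponding sum of conditional expectations by more than $2^{-\sqrt m/4}$ with probability at most $\exp(-c\,2^{\sqrt m/2})$. Epoch $m$ contains $2^{O(m)}$ values of $K$, so these probabilities are summable. The Borel–Cantelli lemma completes the proof. □
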